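# EXTRAGRADIENT RATES AT AN ADDITIVE CUTTING-PLANE COST FOR MONOTONE LIPSCHITZ-TYPE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient algorithm for an equilibrium problem solves two convex programs per iteration. Suppose the feasible set is a convex body in $\mathbb R^n$ given by a separation oracle. Solving these programs separately multiplies the cost of one program by the number of iterations. We replace this product by a sum. Let the bifunction be bounded, monotone, of Lipschitz type, and convex and subdifferentiable in its second argument. A quadratically regularized inscribed-ellipsoid method then reaches dual gap $\varepsilon$ with $O(1/\varepsilon)$ distinct first arguments and $O(1/\varepsilon+n\log(1/\varepsilon))$ oracle calls in all. In an explicit parameter range, where the dimension is at least of the order of the iteration count, both numbers are optimal up to absolute constants among deterministic methods. We also prove additive bounds, with extra logarithms, for strongly pseudomonotone Lipschitz-type problems, for variational inequalities whose operator is Lipschitz and pseudomonotone on a larger ball, and for smooth convex minimization at the accelerated rate.

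**Key words:** Equilibrium problem, quadratic regularization, extragradient method, separation oracle, oracle complexity.

## 1 Introduction and the Problem Statement

Let $K\subset\mathbb R^n$ be a closed convex set which lies in the ball $B(0,R)$ and contains a ball of radius $r$. Let $f:K\times K\to[-M,M]$ vanish on the diagonal and be convex and subdifferentiable in its second argument. We study the problem

$$\text{Find } x^*\in K \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in K. \tag{EP}$$

Quoc and Muu [20] looked for implementable methods for (EP). They extended the extragradient algorithm [8] to pseudomonotone bifunctions satisfying Mastroeni's Lipschitz-type condition [13]

$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in K. \tag{1.1}$$

We write $c=c_1+c_2$. Each of their iterations takes two *sections* $f(x,\cdot)$ and minimizes their quadratic regularizations over $K$. Their second algorithm dispenses with (1.1). It also allows the projection onto $K$ to be replaced by any feasible quasi-nonexpansive mapping, a device used in [7]. Like the subgradient extragradient method [3], it still solves one program over $K$ per iteration.

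This leaves open how much work on $K$ is really needed. We assume that $K$ is given by a separation oracle and $f(x,\cdot)$ by a first-order oracle. We count the sections used and, separately, the oracle calls. For a variational inequality, a section is one evaluation of the operator. For monotone $f$, accuracy is measured by the dual gap

$$\operatorname{Gap}(x)=\sup_{y\in K}f(y,x).$$

Extragradient methods reach gap $\varepsilon$ with $O(N_\varepsilon)$ sections, where $N_\varepsilon=1+cR^2/\varepsilon$ (see [15, 22]). Solving each subproblem by cutting planes costs about $n$ calls. Cutting-plane methods applied to the whole problem [12, 16] make about $n$ calls in total, but use a new section at every feasible query. (See [1] for cutting planes without monotonicity.) Omitting logarithms, the comparison is as follows.

| Method | Sections | Oracle calls |
|---|---|---|
| Extragradient, subproblems solved by cutting planes | $N_\varepsilon$ | $nN_\varepsilon$ |
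| Cutting planes | $n$ | $n$ |
| This paper | $N_\varepsilon$ | $N_\varepsilon+n$ |

More precisely, for monotone $f$ satisfying (1.1) and $0<\varepsilon\le M$, we use $O(N_\varepsilon)$ sections and $O(N_\varepsilon+\Psi_\varepsilon)$ calls, where

$$\Psi_\varepsilon=n\log\Big(1+\frac1n\Big(\frac{MR}{r\varepsilon}\Big)^2\Big). \tag{1.2}$$

From here on, all constants hidden in $O(\cdot)$ are absolute. For $n\ge2$, $r\le R/8$ and $\varepsilon\le M/16$, a deterministic method needs order $\Psi_\varepsilon$ calls merely to minimize one known linear function over $K$. If also $M\ge2cR^2$ and $32\le cR^2/\varepsilon\le n$, both of our counts are optimal among deterministic methods. In that range the whole run makes, up to a constant factor, no more calls than one linear minimization requires.

Separation of oracle costs goes back to gradient sliding [10]; see [19] for recent results and references. There the cost of a nonsmooth term is a power of $1/\varepsilon$. First-order methods using a separation oracle [5, 6, 14] also have bounds involving powers of $1/\varepsilon$ and $R/r$. The method of [21] combines subgradient and ellipsoid rates, but for a single oracle count. We know of no earlier method that attains the extragradient count and the cutting-plane count together.

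Several of our ingredients are known. Lemma 2.2 adapts the volume estimate for inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [23]. Our auxiliary objective is a scaled relative entropy between Gaussian measures, used with similar constraints in [4]. The slow motion of regularized minimizers is familiar from level methods [9], and our final weights form an accuracy certificate in the sense of [16].

The new points are that the volume estimate survives quadratic regularization, and that cuts made with an outdated section can be exchanged for valid cuts at constant overhead. As a result, no subproblem over $K$ has to be solved to completion.

Two limitations should be stated. We count oracle calls, not arithmetic operations: the auxiliary convex programs are built from stored data and are assumed to be solved exactly. Also, for a general bifunction that is only pseudomonotone, we obtain an averaged inequality, not a single approximate solution.

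Section 2 gives examples and the auxiliary program. Section 3 contains the algorithm and the main theorem. Section 4 treats two classes of pseudomonotone problems and smooth optimization. Section 5 proves the lower bounds.

## 2 Examples and an Ellipsoid Formulation

**2.1. Examples.** We recall the usual notions.

**Definition 2.1.** The bifunction $f$ is

(a) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;

(b) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(c) *$\mu$-strongly pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le-\mu\|x-y\|^2$.

**1. Mixed variational inequality.** Let $f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$ with $\varphi$ convex. If $F$ is $L$-Lipschitz, then (1.1) holds with $c_1=c_2=L/2$. A section costs one evaluation of $F$. Further calls within that section involve only $\varphi$.

**2. Saddle point.** For a convex-concave function $\mathcal L$, let $f((u,v),(u',v'))=\mathcal L(u',v)-\mathcal L(u,v')$. Then $f$ is monotone, and on a product set $\operatorname{Gap}$ is the duality gap.

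Throughout we assume:

**Hypothesis (H):** *$K$ is closed and convex, and $B(z^\circ,r)\subset K\subset B(0,R)$ for some possibly unknown $z^\circ$. Moreover $f(x,x)=0$, $|f|\le M$, and $f(x,\cdot)$ is convex and subdifferentiable on $K$ for each $x\in K$.*

At $z\in\mathbb R^n$, the *separation oracle* either confirms that $z\in K$ or, if $z\notin K$, returns $g\ne0$ with $\langle g,y-z\rangle\le0$ for all $y\in K$. At $(x,z)\in K\times K$, the *first-order oracle* returns $f(x,z)$ and an arbitrary subgradient $g$ of $f(x,\cdot)$ at $z$. The number of sections used is the number of distinct first arguments passed to this oracle.

A *cut* is a pair $(g,z)$ with $g\ne0$. Its half-space is $\{y:\langle g,y-z\rangle\le0\}$. The two oracles produce *separating cuts* and *subgradient cuts*, respectively. If a subgradient vanishes, we form the cut with any nonzero vector. In either case a subgradient cut $(g,z)$ of $f(x,\cdot)$ satisfies

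$$w\in K,\ \ \langle g,w-z\rangle\ge0\quad\Longrightarrow\quad f(x,w)\ge f(x,z). \tag{2.1}$$

**2.2. The Regularized Inscribed Ellipsoid.** Fix an integer $m\ge1$ and set

$$\sigma=R/\sqrt m,\qquad s=\sigma e^{-m/(4n)}.$$

For $x\in\mathbb R^n$ and a symmetric positive definite matrix $A$ with eigenvalues $a_i$, put

$$J(x,A)=\frac12\|x\|^2+\sum_{i=1}^n\Big(\frac{a_i^2-\sigma^2}{2}-\sigma^2\log\frac{a_i}{\sigma}\Big).$$

Each summand is nonnegative and vanishes only at $a_i=\sigma$. Given finite lists $P$ of *permanent* cuts and $T$ of *temporary* cuts, consider the convex program

$$\min J(x,A)\quad\text{subject to}\quad
\begin{cases}\langle g,x-z\rangle+\|Ag\|\le0, &(g,z)\in P,\\[2pt]
\langle g,x-z\rangle+\frac13\|Ag\|\le0, &(g,z)\in T.\end{cases} \tag{2.2}$$

Thus the ellipsoid $x+AB(0,1)$ must satisfy the permanent cuts. Only its concentric copy scaled by $1/3$ must satisfy the temporary ones. Let $V(P,T)\in[0,+\infty]$ be the optimal value, and write $V(P)=V(P,\emptyset)$. The $x$-component of the solution is called the *center*.

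**Lemma 2.1** *(i) If (2.2) is feasible, it has a unique solution $(u,A)$, and $\|A\|\le\sigma$. Every feasible pair $(x,A')$ satisfies*

$$J(x,A')\ge V(P,T)+\tfrac12\|x-u\|^2.$$

*(ii) If $V(P)\ge R^2$, no ball of radius $s$ centered in $B(0,R)$ lies in all the half-spaces of $P$.*

**Proof.** The function $J$ is strictly convex and has compact sublevel sets, which gives existence and uniqueness. Replacing each eigenvalue $a_i$ by $\min\{a_i,\sigma\}$ increases neither $\|Ag\|$ nor $J$. Hence $\|A\|\le\sigma$. The inequality follows from optimality, since $J-\frac12\|x\|^2$ is convex.

A ball $B(x,s)$ as in (ii) would make $(x,sI)$ feasible, with

$$J(x,sI)\le R^2/2+n\sigma^2\log(\sigma/s)=3R^2/4.\qquad\square$$

**Lemma 2.2** *Let $(x_0,A_0)$ solve (2.2). Each of the following operations increases the optimal value by at least $\sigma^2/73$:*

*(a) adding a cut $(g,x_0)$ to $T$;*

*(b) adding to $P$ a cut $(g,w)$ with $\|A_0^{-1}(w-x_0)\|\le1/3$.*

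**Proof.** Let $(x_1,A_1)$ be feasible after the addition; if there is no such pair, the claim is trivial. Write $J_i=J(x_i,A_i)$. Choose an invertible $W$ and $D=\operatorname{diag}(b_1,\dots,b_n)$, $b_i>0$, such that $A_0^2=WW^\top$ and $A_1^2=WD^2W^\top$. Put

$$\bar x=\frac{x_0+x_1}2,\qquad d=\frac{x_1-x_0}2,\qquad G=WDW^\top,$$

$$S'=W\Big(\frac{I+D}2\Big)^2W^\top,\qquad S''=G+dd^\top.$$

We first show that $(\bar x,S^{1/2})$ satisfies the old constraints for both $S=S'$ and $S=S''$. Take an old cut $(q,z)$ with coefficient $\vartheta\in\{1,1/3\}$. Set $p_i=\|A_iq\|$, $h=\langle q,z-\bar x\rangle$ and $t=\langle q,d\rangle$. Feasibility of the two pairs means that $\vartheta p_0\le h+t$ and $\vartheta p_1\le h-t$. Adding and multiplying these inequalities gives

$$h\ge\vartheta\,\frac{p_0+p_1}2,\qquad h^2\ge\vartheta^2p_0p_1+t^2\ge\vartheta^2(p_0p_1+t^2).$$

Now $p_0=\|W^\top q\|$ and $p_1=\|DW^\top q\|$. By the triangle and Cauchy–Schwarz inequalities,

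$$\sqrt{q^\top S'q}\le\frac{p_0+p_1}2,\qquad q^\top S''q\le p_0p_1+t^2.$$

So $\vartheta\|S^{1/2}q\|\le h$ in both cases, as required.

Next we compare objective values. Up to an additive constant,

$$2J(x,S^{1/2})=\|x\|^2+\operatorname{tr}S-\sigma^2\log\det S.$$

Both $S'$ and $G$ are at most $(A_0^2+A_1^2)/2$ in the semidefinite order. Also $\|\bar x\|^2+\|d\|^2=(\|x_0\|^2+\|x_1\|^2)/2$ and $\det G=\det A_0\det A_1$. By optimality of $(x_0,A_0)$, for either choice of $S$,

$$2J_0\le2J(\bar x,S^{1/2})\le J_0+J_1-\sigma^2\log\frac{\det S}{\det G}.$$

With $v=W^{-1}d$, this becomes

$$J_1-J_0\ge\sigma^2\log\max\Big\{\prod_i\frac{(1+b_i)^2}{4b_i},\ 1+\sum_i\frac{v_i^2}{b_i}\Big\}. \tag{2.3}$$

Every factor of the product is at least $1$. If some $b_i\le1/2$, the product is at least $9/8$, which is enough.

Suppose that all $b_i>1/2$. We claim that $\|A_1^{-1}(x_0-x_1)\|\ge1/3$. In case (a) this follows from $\langle g,x_0-x_1\rangle\ge\|A_1g\|/3$. In case (b) the new constraint similarly gives $\|A_1^{-1}(w-x_1)\|\ge1$, whereas

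$$\|A_1^{-1}(w-x_0)\|\le2\|A_0^{-1}(w-x_0)\|\le2/3.$$

The claim follows. It says that $\sum_iv_i^2/b_i^2\ge1/36$, so $\sum_iv_i^2/b_i\ge1/72$. Since $\log(73/72)\ge1/73$, (2.3) completes the proof. $\square$

## 3 A Regularized Cutting-Plane Algorithm for EP

**3.1. Description of the Algorithm.** As in the extragradient algorithm, iteration $k$ uses a section $f(x^k,\cdot)$ to find a point $y^k$, and then makes its lasting update with $f(y^k,\cdot)$. Each of the two loops stops as soon as the value of (2.2) reaches a prescribed threshold.

**ALGORITHM 1.**

**Data:** Integers $m\ge N\ge1$. Set $\sigma=R/\sqrt m$ and $\tau=R^2/N$.

**Step 0:** Set $P:=\emptyset$ and $k:=1$.

**Step 1** *(Prediction)***:** Set $T:=\emptyset$. While $V(P,T)<k\tau$, call the separation oracle at the center $z$ of (2.2).

- If $z\notin K$, add the separating cut to $P$.
- If $z\in K$, let $x^k$ denote the first feasible center met in this iteration. Call the first-order oracle at $(x^k,z)$ and add the subgradient cut to $T$.

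After the loop, if $T\ne\emptyset$, let $y^k$ minimize $f(x^k,z)$ over the points $z$ occurring in $T$.

**Step 2** *(Correction)***:** While $V(P)<k\tau$, let $(x,A)$ solve (2.2) for the lists $(P,\emptyset)$. Choose $(g,z)\in T$ whose constraint is violated by $(x,A)$, and call the separation oracle at

$$w=x+\frac{A^2g}{3\|Ag\|}.$$

- If $w\notin K$, add the separating cut to $P$.
- If $w\in K$, obtain $f(y^k,w)$ and a subgradient $g'$ from the first-order oracle. Add the subgradient cut to $P$, and record the affine function $\ell(y)=f(y^k,w)+\langle g',y-w\rangle$.

**Step 3:** If $k<N$, set $k:=k+1$ and go to Step 1.

**Step 4** *(Output)***:** Let $Q$ be the intersection of $B(0,R)$ with the half-spaces of all separating cuts. Let $\ell_i$ be the recorded functions. Choose a probability vector $(\nu_i)$ maximizing $\min_{y\in Q}\sum_i\nu_i\ell_i(y)$. Let $\lambda_k$ be the total weight of the functions recorded in iteration $k$. Return $\bar y=\sum_k\lambda_ky^k$, omitting terms with $\lambda_k=0$.

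For the analysis we do not need (1.1). Instead we use the modulus

$$\omega(\varrho)=\sup\{f(x,z)-f(x,y)-f(y,z):\ x,y,z\in K,\ \|x-y\|\le\varrho,\ \|y-z\|\le\varrho\},$$

which is nonnegative. We write $\omega_N=\omega(R\sqrt{10/N})$.

**Lemma 3.1** *Steps 1 and 2 are well defined, and each of their loops makes at most $74m/N$ passes per iteration. Every function $\ell$ recorded at a point $w$ satisfies $\ell(w)\ge-\omega_N$.*

**Proof.** After Step 1 we have $V(P,T)\ge k\tau$, and this remains true as $P$ grows. In Step 2 the pair $(x,A)$ satisfies the permanent cuts and has $J(x,A)<k\tau$. It must therefore violate a temporary cut. In particular, $T\ne\emptyset$ and $y^k$ is defined. By construction,

$$\|A^{-1}(w-x)\|=\tfrac13,\qquad \langle g,w-z\rangle=\langle g,x-z\rangle+\tfrac13\|Ag\|>0. \tag{3.1}$$

At the start of iteration $k$ we have $V(P)\ge(k-1)\tau$. By Lemma 2.2, each pass of either loop raises the value tested by that loop by at least $\sigma^2/73$. So each loop makes at most $\lceil73m/N\rceil\le74m/N$ passes.

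Suppose a function is recorded in iteration $k$. Let $u$ be the center for $(P,\emptyset)$ at the start of that iteration. Every pair used in a pass of the iteration satisfies those initial cuts and has $J<k\tau$. By Lemma 2.1(i), its center is within $\sqrt{2\tau}$ of $u$. Also $\|w-x\|\le\sigma/3\le\sqrt\tau/3$. Hence

$$\|x^k-y^k\|\le2\sqrt{2\tau},\qquad\|y^k-w\|\le\big(2\sqrt2+\tfrac13\big)\sqrt\tau<\sqrt{10\tau}.$$

By (3.1), (2.1) and the choice of $y^k$,

$$f(x^k,w)\ge f(x^k,z)\ge f(x^k,y^k).$$

Therefore

$$\ell(w)=f(y^k,w)\ge f(x^k,w)-f(x^k,y^k)-\omega_N\ge-\omega_N.\qquad\square$$

**Theorem 3.1** *Assume (H). Let $m\ge N\ge1$ and suppose that*

$$\theta:=\frac{R}{r\sqrt m}\,e^{-m/(4n)}\le\frac12.$$

*Then Algorithm 1 is well defined, and the following hold.*

*(i) It uses at most $2N$ sections and makes at most $148m$ calls to each oracle.*

*(ii) Its points $y^k\in K$ and weights $\lambda_k$ satisfy*

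$$\sum_k\lambda_kf(y^k,y)\ge-2\omega_N-2\theta M\qquad\forall y\in K. \tag{3.2}$$

*(iii) If $f$ is monotone, then $\operatorname{Gap}(\bar y)\le2\omega_N+2\theta M$.*

**Proof.** Part (i) follows from Lemma 3.1, since a pass calls each oracle at most once.

On reaching Step 4 we have $V(P)\ge N\tau=R^2$. Note that $s=\theta r$ and $K\subset Q$. At least one function has been recorded. Otherwise $B(z^\circ,s)$ would satisfy all the cuts of $P$, contrary to Lemma 2.1(ii).

Put $\varepsilon=2\omega_N+2\theta M$, and suppose that some $v\in Q$ has $\ell_i(v)<-\varepsilon$ for every $i$. The ball

$$B'=(1-\theta)v+\theta B(z^\circ,r)$$

has radius $s$ and lies in $Q$. Each $\ell_i$ is a minorant of a section, so $\ell_i\le M$ on $K$. Let $w_i$ be the point at which $\ell_i$ was recorded. For $y\in B'$, Lemma 3.1 gives

$$\ell_i(y)<-(1-\theta)\varepsilon+\theta M\le-\omega_N\le\ell_i(w_i).$$

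Thus $\ell_i$ has a nonzero gradient, and $B'$ lies in the half-space of its cut. So $B'$ satisfies every cut of $P$, which contradicts Lemma 2.1(ii).

It follows that $\min_{y\in Q}\max_i\ell_i(y)\ge-\varepsilon$. By the minimax theorem, the weights of Step 4 satisfy $\sum_i\nu_i\ell_i\ge-\varepsilon$ on $Q$. A function recorded in iteration $k$ is at most $f(y^k,\cdot)$ on $K$, and (3.2) follows.

If $f$ is monotone, then for each $y\in K$,

$$f(y,\bar y)\le\sum_k\lambda_kf(y,y^k)\le-\sum_k\lambda_kf(y^k,y)\le\varepsilon.\qquad\square$$

**Remark 3.1** The algorithm needs only $R$, $N$ and $m$. It has no step size and no line search. If $f$ is continuous, then $\omega_N\to0$. In Example 1, if $\|F(x)-F(y)\|\le L\|x-y\|^\alpha$ with $0\le\alpha\le1$, then $\omega(\varrho)\le L\varrho^{1+\alpha}$. The first error term in (3.2) is then $O(LR^{1+\alpha}N^{-(1+\alpha)/2})$, without knowledge of $L$ or $\alpha$.

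**3.2. The Lipschitz-Type Case.** We now choose $N$ and $m$ for a given accuracy.

**Corollary 3.1** *Assume (H) and (1.1), and let $0<\varepsilon\le M$. With $O(N_\varepsilon)$ sections and $O(N_\varepsilon+\Psi_\varepsilon)$ oracle calls, Algorithm 1 achieves*

$$\sum_k\lambda_kf(y^k,y)\ge-\varepsilon\qquad\forall y\in K.$$

*If $f$ is monotone, then $\operatorname{Gap}(\bar y)\le\varepsilon$.*

**Proof.** Put $\kappa=4MR/(r\varepsilon)$, and take

$$N=1+\Big\lfloor\frac{40cR^2}{\varepsilon}\Big\rfloor,\qquad m=\max\Big\{N,\ \Big\lceil2n\log\Big(1+\frac{\kappa^2}{2n}\Big)\Big\rceil\Big\}.$$

By (1.1), $2\omega_N\le20cR^2/N\le\varepsilon/2$. The inequality $(1+t)\log(1+t)\ge t$, with $t=\kappa^2/(2n)$, gives $me^{m/(2n)}\ge\kappa^2$. Hence $\theta\le\varepsilon/(4M)$. Since $m=O(N_\varepsilon+\Psi_\varepsilon)$, Theorem 3.1 gives the result. $\square$

## 4 Pseudomonotone Problems and Smooth Optimization

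In this section the constants in the hypotheses are assumed to be known.

**4.1. Linear Convergence.** A Q-linear rate is asserted in [20, Theorem 3.1], but the argument there only bounds the ratio of successive errors by $1$. For $f(x,y)=y^4-x^4$ on $[-1,1]$ that ratio tends to $1$. We therefore assume a growth condition. It holds at the solution of any $\mu$-strongly pseudomonotone problem.

**Theorem 4.1** *Assume (H) and (1.1). Suppose that $x^*\in K$ and $\mu>0$ satisfy*

$$f(y,x^*)\le-\mu\|y-x^*\|^2\qquad\forall y\in K. \tag{4.1}$$

*Let $0<\delta\le R/2$ and $\Lambda=\log(2R/r)+\log(1+M/(\mu\delta^2))$. A point of $K$ within distance $\delta$ of $x^*$ can be found with*

$$O\Big(\Big(1+\frac c\mu\Big)\log\frac R\delta\Big)\ \text{sections}\quad\text{and}\quad O\Big(\Big(1+\frac c\mu+n\Lambda\Big)\log\frac R\delta\Big)\ \text{calls}.$$

**Proof.** Put $u^0=0$ and $R_j=2^{-j}R$. At stage $j$, apply Corollary 3.1 to $K_j=K\cap B(u^j,R_j)$, with origin $u^j$ and accuracy $\min\{M,\mu R_j^2/4\}$. Let $u^{j+1}\in K$ be the output.

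We have $K_0=K$. For $j\ge1$, the set $K_j$ contains $u^j+\frac{R_j}{2R}(K-u^j)$, and hence a ball of radius $rR_j/(2R)$. A separation call for $K_j$ needs at most one call for $K$. So, while $R_j>\delta$, a stage uses $O(1+c/\mu)$ sections and $O(1+c/\mu+n\Lambda)$ calls.

If $x^*\in K_j$, then

$$\mu\|u^{j+1}-x^*\|^2\le\mu\sum_k\lambda_k\|y^k-x^*\|^2\le-\sum_k\lambda_kf(y^k,x^*)\le\mu R_j^2/4.$$

Hence $x^*\in K_{j+1}$, and $\lceil\log_2(R/\delta)\rceil$ stages suffice. $\square$

**Remark 4.1** This procedure returns a point of $K$ at the stated cost whether or not (4.1) holds. For its accuracy, (4.1) is needed only at the points $y$ whose sections it uses.

**4.2. Variational Inequality Case.** For a Lipschitz operator the growth condition can be removed, provided pseudomonotonicity holds beyond $K$. Here we bound the primal gap

$$\Gamma(x)=\max_{y\in K}\langle F(x),x-y\rangle.$$

We use the classical fact that an active curved constraint produces quadratic growth (compare [11]).

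**Theorem 4.2** *Let $K$ be as in (H), with $0\in K$. Let $F$ be $L$-Lipschitz on $B(0,2R)$, and let $\langle F(x),y-x\rangle$ be pseudomonotone on that ball. Suppose $\|F\|\le G$ on $K$, where $G\ge LR$. Let $0<\varepsilon\le LR^2$ and $\Lambda=\log(2GR^2/(r\varepsilon))$.*

*Then a point $x\in K$ with $\Gamma(x)\le3\varepsilon$ can be found with $O((LR^2/\varepsilon)^2\Lambda^2)$ evaluations of $F$, all in $K$, and $O((LR^2/\varepsilon)^2\Lambda^2+n\Lambda^3)$ separation calls.*

**Proof.** By scaling, assume $R=L=1$. We stop whenever an evaluation gives $\|F(y)\|\le\varepsilon/2$, since then $\Gamma(y)\le\varepsilon$. For $0\le t\le1$ put

$$K_t=K\cap B(0,t),\qquad\Gamma_t(x)=\max_{y\in K_t}\langle F(x),x-y\rangle.$$

The set $K_t$ contains $tK$, and hence a ball of radius $tr$. The function $\Gamma_t$ is $3G$-Lipschitz on $K$. By compactness and continuity, the variational inequality on $K_t$ has a solution.

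*A growth estimate.* Let $u,y\in K_t$ with $\Gamma(u)\ge\varepsilon$. Choose $v\in K$ with $\langle F(u),v-u\rangle\le-\varepsilon$. Put $d=\|y-u\|$ and $\alpha=d^2/8\le1/2$. The point $q=(1-\alpha)\frac{u+y}2+\alpha v$ lies in $K_t$, because $\|q\|^2\le t^2-d^2/4+\alpha$. From $\langle F(u),q-u\rangle\ge-\Gamma_t(u)$ we get

$$(1-\alpha)\langle F(u),y-u\rangle\ge\varepsilon d^2/4-2\Gamma_t(u). \tag{4.2}$$

Now let $z$ be a solution on $K_t$ with $\Gamma(z)\ge\varepsilon$. Let $y\in K_t$ satisfy $\|F(y)\|>\varepsilon/2$, and put $d=\|y-z\|$. By (4.2), $\langle F(z),y-z\rangle\ge\varepsilon d^2/4$. Set

$$\beta=\frac{\varepsilon d^2}{4(\|F(y)\|+3d)}\le\frac d{12},\qquad w=z+\beta\frac{F(y)}{\|F(y)\|}\in B(0,2).$$

Since $\|F(w)\|\le\|F(y)\|+2d$, we have

$$\langle F(w),y-w\rangle\ge\langle F(z),y-z\rangle-\beta d-\beta\|F(w)\|\ge0.$$

Pseudomonotonicity gives $\langle F(y),y-w\rangle\ge0$. Using $d\le2$ and $\varepsilon\le1$, we obtain

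$$\langle F(y),y-z\rangle\ge\beta\|F(y)\|\ge\frac{\varepsilon^2}{52}\|y-z\|^2. \tag{4.3}$$

*Testing a radius.* Put $\xi=\varepsilon^3/(216G^2)$. Given $t>0$, run the procedure of Theorem 4.1 on $K_t$ with $\mu=\varepsilon^2/52$ and $\delta=\xi/(3G)$. Call its output $u_t$. Then estimate $\Gamma(u_t)$ and $\Gamma_t(u_t)$ from below, with error at most $\xi$. These estimates are linear minimizations, to which Corollary 3.1 applies with $c=0$.

If the estimate of $\Gamma(u_t)$ is at most $2\varepsilon$, we stop, since $\Gamma(u_t)\le3\varepsilon$. Otherwise we call $t$ *low* if the estimate of $\Gamma_t(u_t)$ is at most $\xi$, and *high* if it is not.

- If $t$ is low, then $\Gamma(u_t)>2\varepsilon$ and $\Gamma_t(u_t)\le2\xi$.
- If $t$ is high, then every solution $z$ on $K_t$ has $\Gamma(z)<\varepsilon$. Otherwise (4.3) and Remark 4.1 would give $\|u_t-z\|\le\delta$, and so $\Gamma_t(u_t)\le\xi$.

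*Bisection.* The radius $1$ has the property of a high radius. Apply the stopping test to $u_0=0$. If we do not stop, the radius $0$ has the properties of a low radius. Bisect $[0,1]$, keeping a low left endpoint $t_1$ and a high right endpoint $t_2$.

Suppose we reach $t_2-t_1\le\xi/G$ without stopping. Put $u=u_{t_1}$. Since $(t_1/t_2)K_{t_2}\subset K_{t_1}$, we have $\Gamma_{t_2}(u)\le3\xi$. Let $z$ be a solution on $K_{t_2}$. Pseudomonotonicity gives $\langle F(u),z-u\rangle\le0$, so (4.2) yields

$$\|z-u\|^2\le24\xi/\varepsilon=\varepsilon^2/(9G^2).$$

Then $\Gamma(u)\le\Gamma(z)+\varepsilon<2\varepsilon$, a contradiction.

Thus we stop after $O(\Lambda)$ tests, and every positive radius tested is at least $\xi/(2G)$. Each test uses $O(\varepsilon^{-2}\Lambda)$ evaluations and $O(\varepsilon^{-2}\Lambda+n\Lambda^2)$ separation calls. $\square$

**4.3. Optimization Case.** For minimization, Lemma 2.2 can be combined with the accelerated level scheme of Lan [9].

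**Theorem 4.3** *Let $K$ be as in (H). Let $h$ be convex with $L$-Lipschitz gradient on $K$, and suppose $\max_Kh-\min_Kh\le M$. For $0<\varepsilon\le M$, an $\varepsilon$-minimizer in $K$ can be found with $O(\sqrt{LR^2/\varepsilon}+\log(2M/\varepsilon))$ evaluations of $(h,\nabla h)$, all in $K$, and $O(\sqrt{LR^2/\varepsilon}+\Psi_\varepsilon\log(2M/\varepsilon))$ separation calls.*

**Proof.** As in Corollary 3.1, choose $m=O(\Psi_\varepsilon)$ with $\theta\le\varepsilon/(4M)$. We use no temporary cuts. A *search* adds separating cuts at the center until either $V(P)\ge R^2$, in which case it fails, or the center lies in $K$, in which case it returns the center.

Fix a level $l$ and an integer $N\ge1$. Starting from $P=\emptyset$, a search returns a point $x^0=u^0$. By Lemma 2.1(ii), this search cannot fail. For $k=1,\dots,N$, put $\alpha_k=2/(k+1)$, and let $\ell_k$ be the linearization of $h$ at $(1-\alpha_k)u^{k-1}+\alpha_kx^{k-1}$. If its gradient vanishes, we have found a minimizer. Otherwise add the half-space $\{\ell_k\le l\}$ to $P$, obtain $x^k$ by a search, and put $u^k=(1-\alpha_k)u^{k-1}+\alpha_kx^k$. The run ends if a search fails. By Lemma 2.2 it makes at most $73m+N+1$ separation calls.

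Let $x^*$ be a minimizer and $h^*=h(x^*)$. On the ball $(1-\theta)x^*+\theta B(z^\circ,r)\subset K$ we have $h\le h^*+\varepsilon/4$. So, by Lemma 2.1(ii), a failure implies $h^*>l-\varepsilon/4$.

If no search fails, let $V_k<R^2$ be the value when $x^k$ is returned. Lemma 2.1(i) gives $\|x^k-x^{k-1}\|^2\le2(V_k-V_{k-1})$. Since $\ell_k(x^k)\le l$, smoothness and convexity yield

$$h(u^k)-l\le(1-\alpha_k)(h(u^{k-1})-l)+L\alpha_k^2(V_k-V_{k-1}).$$

Multiplying by $k(k+1)$ and summing, we get $h(u^N)\le l+4LR^2/N^2$.

Now maintain a lower bound $b\le h^*$ and a feasible point of value at most $b+\Delta$. Initially $b=h(x^0)-M$ and $\Delta=M$. While $\Delta>\varepsilon$, make a run with $l=b+\Delta/2$ and $N=\lceil4\sqrt{LR^2/\Delta}\rceil$. Either we find a point of value at most $b+3\Delta/4$, or we may increase $b$ by $\Delta/4$. In both cases $\Delta$ can be replaced by $3\Delta/4$. Summing the costs of the runs proves the theorem. $\square$

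## 5 Lower Bounds

We show that the two counts in Corollary 3.1 cannot be improved in the range announced in Section 1. A *method* here is deterministic and must return a point of $K$. Both proofs use the resisting oracles of Nemirovski and Yudin [17].

The first bound is of a known kind (see [15, 18]). We include a proof for our setting.

**Lemma 5.1** *Let $c>0$, $n\ge3N+3$ and $K=B(0,R)$. For every method using at most $N$ sections, there is a monotone $f$ satisfying (H) with $M=2cR^2$ and (1.1) with $c_1=c_2=c/2$, for which the output $\hat x$ satisfies*

$$\operatorname{Gap}(\hat x)\ge\frac{cR^2}{8(N+1)}.$$

**Proof.** By scaling, take $R=1$ and $c=2$. Put $p=N+1$ and $\beta=1/(2\sqrt p)$. For orthonormal vectors $v_1,\dots,v_{2p}$, with $v_0=v_{2p+1}=0$, define $Sv_j=v_{j+1}-v_{j-1}$ for $1\le j\le2p$. Let $S$ vanish on their orthogonal complement. Then $S$ is skew-symmetric and $\|S\|\le2$. Put

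$$F(x)=Sx-\beta v_1,\qquad f(x,y)=\langle F(x),y-x\rangle.$$

This $f$ is monotone, satisfies (1.1) with $c_1=c_2=1$, and has $|f|\le3$. The operator $F$ vanishes at $x^*=-\beta(v_2+v_4+\dots+v_{2p})$, and $\|x^*\|=1/2$.

We may assume that the method uses exactly $N$ sections, with first arguments $x_1,\dots,x_N$. Put $x_{N+1}=\hat x$. Choose $v_j$ successively, orthogonal to the earlier $v_i$ and to all $x_i$ with $i\le\min\{j,N+1\}$. The dimension permits this. The answers are consistent, because $F(x_j)$ depends only on $v_1,\dots,v_j$.

For $w=v_1+v_3+\dots+v_{2p-1}$ we have $Sw=v_{2p}\perp\hat x$. Hence $\langle F(\hat x),w\rangle=-\beta$, and $\|F(\hat x)\|\ge1/(2p)$. Take $y=x^*-F(\hat x)/(2\|F(\hat x)\|)\in K$. By skew-symmetry,

$$f(y,\hat x)=\langle F(\hat x),\hat x-y\rangle=\tfrac12\|F(\hat x)\|\ge\frac1{4p}.\qquad\square$$

The second construction is a variant of the nested-interval instances in [2, 17], arranged to keep track of the inner radius $r$.

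**Lemma 5.2** *Let $n\ge2$, $r\le R/8$ and $0<\varepsilon\le M/16$. Any method that guarantees $\operatorname{Gap}\le\varepsilon$ needs $\Omega(\Psi_\varepsilon)$ separation calls on some instance satisfying (H). This holds even when $f(x,y)=\langle e,y-x\rangle$ for a known vector $e$.*

**Proof.** By scaling, take $R=2$ and $M=1$. Then $r\le1/4$ and $\eta:=r\varepsilon\le1/64$. Write points as $(h,u)\in\mathbb R\times\mathbb R^{n-1}$, and take $e=(1,0)$. Put

$$d=\min\{n-1,\lfloor(64\eta)^{-2}\rfloor\},\qquad p=\Big\lfloor\log_{16}\frac1{4\eta\sqrt d}\Big\rfloor\ge1.$$

For signs $s_{ij}=\pm1$, where $1\le i\le d$ and $1\le j\le p$, put $\gamma_{it}=\sum_{j\le t}s_{ij}4^{-j}$ and $\gamma_{i0}=0$. Define $K$ by $0\le h\le1$, $\|u\|\le1$ and

$$|\sqrt d\,u_i-\gamma_{it}|\le\tfrac12\,4^{-t}+4^t\sqrt d\,rh\qquad(1\le i\le d,\ 1\le t\le p). \tag{5.1}$$

Let $u^*_i=\gamma_{ip}/\sqrt d$ for $i\le d$, and $u^*_i=0$ otherwise. We have $|\gamma_{ip}-\gamma_{it}|\le4^{-t}/3$ and $\|u^*\|\le1/3$. So $K$ contains the point $(0,u^*)$ and the ball of radius $r$ about $(1/2,u^*)$. Thus (H) holds, and the gap of a feasible point $(h,u)$ equals $h$.

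For each $i$, the oracle keeps an initial segment of the signs $s_{i1},s_{i2},\dots$ fixed. We show that it can answer any query $(h,u)$ by fixing at most one further sign. No sign is needed if the query violates $0\le h\le1$ or $\|u\|\le1$, or if it is feasible for every completion of the signs.

Otherwise, for some completion, the query violates (5.1) at some pair $(i,t')$. Let $t$ be the number of signs already fixed for this $i$. If $t'\le t+1$, at most one new sign determines the violated constraint. If $t'\ge t+2$, put $a=|\sqrt d\,u_i-\gamma_{it}|$. The violation implies

$$4^{t+1}\sqrt d\,rh<\tfrac14\big(a+4^{-t}/3\big)\le a+\tfrac12\,4^{-(t+1)}.$$

Choose $s_{i,t+1}$ so that $|\sqrt d\,u_i-\gamma_{i,t+1}|=a+4^{-(t+1)}$. Then the constraint $(i,t+1)$ is violated. In either case the oracle returns the normal of a violated linear inequality that holds on $K$ for every remaining completion.

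After fewer than $dp$ calls, some $i$ has only $t<p$ fixed signs. Given the output $(h,u)$, choose the next sign so that $|\sqrt d\,u_i-\gamma_{i,t+1}|\ge4^{-(t+1)}$, and choose the other signs arbitrarily. If the output is feasible, (5.1) gives

$$h\ge\frac{16^{-p}}{2r\sqrt d}\ge2\varepsilon.$$

So at least $dp$ calls are needed.

It remains to compare $dp$ with $\Psi_\varepsilon=n\log(1+4/(n\eta^2))$. If $d=\lfloor(64\eta)^{-2}\rfloor$, then $\Psi_\varepsilon\le4/\eta^2=O(d)$. Otherwise $d=n-1\ge n/2$. With $q=1/(\eta\sqrt d)\ge64$, we then have $p\ge\frac12\log_{16}(q/4)$ and $\Psi_\varepsilon\le n\log(1+4q^2)=O(dp)$. $\square$

**Theorem 5.1** *Suppose that $r\le R/8$, $M\ge2cR^2$ and $32\le cR^2/\varepsilon\le n$. Consider the monotone problems satisfying (H) and (1.1) with $c_1+c_2=c$. Every deterministic method that guarantees $\operatorname{Gap}\le\varepsilon$ on this class needs $\Omega(cR^2/\varepsilon)$ sections in the worst case, and $\Omega(\Psi_\varepsilon)$ separation calls in the worst case. Algorithm 1 attains both orders in the same run.*

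**Proof.** If a method uses $N$ sections and $N+1<cR^2/(8\varepsilon)$, then $3N+3\le n$, and Lemma 5.1 gives an instance with gap greater than $\varepsilon$. This proves the first bound. The second follows from Lemma 5.2, since $\varepsilon\le M/64$ and the bifunction used there is monotone and satisfies (1.1).

Finally, the assumptions give

$$\frac{cR^2}{\varepsilon}\le\min\Big\{n,\Big(\frac{MR}{r\varepsilon}\Big)^2\Big\}\le\frac{\Psi_\varepsilon}{\log2}.$$

So the counts in Corollary 3.1 are $O(cR^2/\varepsilon)$ and $O(\Psi_\varepsilon)$. $\square$
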